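# Which Weakly Correlated Threshold Circuits Are Pairwise? A Necessary and Sufficient Condition at Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise maximum entropy models fit some neural populations almost perfectly and others poorly. Which properties of a circuit decide the outcome? We answer this for threshold circuits of any size with heterogeneous feedforward weights and linear subthreshold recurrent coupling. We work in the limit where the shared and recurrent input to each cell is weak, while collective fluctuations may stay of order one. We assume Gaussian private noise, independent sources that are Lipschitz functions of a Gaussian variable, bounded thresholds and collective gains, and connections whose effects on correlations do not cancel.

We prove that the fraction of multi-information captured by the pairwise model tends to one if and only if two conditions hold. Non-Gaussian sources with broad reach must be rare. A functional of the rates and correlations, measuring the entropy gained by switching between firing rate profiles, must be negligible. For symmetric circuits, including rings, lattices and all-to-all networks, we also find the divergence from the pairwise model, with error negligible next to the multi-information. It is a sum of one term for each mechanism.

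## Author Summary

Neurons that share input can fire in patterns that their rates and pairwise correlations fail to predict. Studies of small circuits suggest that the shape of the input, its spread and the coupling between cells all matter. We determine how these combine in weakly correlated model circuits with any number of cells.

Under our assumptions, a pairwise description fails in exactly two ways. Many cells together may reveal that a source they share is not Gaussian. Or the pairwise model may explain the measured correlations by collective changes in firing rate that the circuit does not make. The second failure can be diagnosed from rates and correlations alone.

## Introduction

Pairwise maximum entropy (PME) models account for most of the dependence in some neural recordings [1, 2] and miss a substantial part of it in others [3]. A theory of this difference should take a description of a circuit and say whether the model will work.

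Barreiro, Gjorgjieva, Rieke and Shea-Brown [4] posed this problem for threshold circuits. They varied the input distribution, the input architecture and the recurrent coupling, using numerical searches on up to sixteen cells and an expansion for three. Bimodal inputs gave larger deviations than unimodal ones, and global inputs usually gave larger deviations than local ones. They left heterogeneous circuits and larger populations open.

Two lines of theory bear on these cases. Expansions in firing rate explain the success of PME models while the whole population seldom spikes [5]. At the other extreme, homogeneous populations with one Gaussian input can be solved at infinite size, where the PME model splits into a quiet state and an active state [6, 7]. Macke, Opper and Bethge [7] ask for a rigorous extension to heterogeneous correlations.

Between these extremes, the PME entropy is often approximated by a log-determinant [8]. The closest work to ours is that of Di Carlo, Mignacco, Lynn and Bialek [9]. They show by saddle-point calculations that this approximation breaks down, in models constraining a few projections, when a second free energy minimum appears. They also locate the breakdown for the summed activity. Rigorous mean-field bounds [10] and Gaussian approximations [11] are known for Ising models with given couplings. To our knowledge, no earlier result characterizes the circuits for which the fitted model is accurate.

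Here we give such a characterization for weakly correlated circuits. We place no bound on the number of cells, sources or collective modes, and the criterion requires no symmetry. Errors are measured against the multi-information, which in this regime is a vanishing fraction of the entropy.

## Results

We first define the circuits and state the general criterion. We then apply it to local and global inputs. Proofs are in Materials and Methods, and logarithms are natural.

### Circuits and measures of fit

The potentials $Y\in\mathbb R^N$ and spikes $x\in\{0,1\}^N$ satisfy
$$Y=JY+W\zeta+\xi,\qquad x_i=\mathbf 1\{Y_i>\Theta_i\}. \tag{1}$$
The private noise $\xi$ is standard Gaussian. The weights $W$ and the coupling $J$ may have either sign, and $J_{ii}=0$. Gap junction coupling at steady state has this form after rescaling.

The sources $\zeta_a$ are independent of each other and of $\xi$, with mean zero and variance one. Their laws come from a fixed finite list, and each is the image of a standard Gaussian under a Lipschitz map. This allows the Gaussian, uniform and skewed laws of [4], and bimodal mixtures of two Gaussians of equal width.

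Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We fix an arbitrarily large $M$ and assume:

- **(A1) Weak input.** For each cell, $c_i:=\sum_aW_{ia}^2+\sum_j(J_{ij}^2+J_{ji}^2)\le c$.
- **(A2) Bounded gains.** $|\Theta_i|$, $\|W\|$, $\|J\|$ and $\|(I-J)^{-1}\|$ are at most $M$.
- **(A3) No cancellation.** $0<\Xi:=\|WW^T\|_F^2+\|J\|_F^2\le M\sum_{i\ne j}\operatorname{Cov}(Y_i,Y_j)^2$.

If $W,J\ge0$ and $\|J\|<1$, then $\operatorname{Cov}(Y_i,Y_j)\ge(WW^T)_{ij}+J_{ij}$. So (A3) holds for excitatory circuits unless the diagonal of $WW^T$ dominates, that is, unless the sources act as private inputs.

The small parameter is $c$. The letter $K$ denotes constants that depend only on $M$ and the list of source laws, never on $N$.

Let $P$ be the law of $x$. Put $\mu_i=Ex_i$, $\sigma_i^2=\mu_i(1-\mu_i)$ and $s_i=(x_i-\mu_i)/\sigma_i$, and let $C=E\,ss^T$ be the correlation matrix. The PME model $\tilde P$ has the largest entropy among laws with these moments. The multi-information $D_{ind}$ of a law is the sum of its marginal entropies minus its joint entropy. With $\tilde D=D_{ind}(\tilde P)$, the two measures of fit in [4] are
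$$D_{KL}(P,\tilde P)=D_{ind}(P)-\tilde D,\qquad \Delta=\tilde D/D_{ind}(P).$$

For a positive definite matrix $X$, define
$$\mathcal G(X)=\operatorname{tr}g(X),\qquad g(t)=\tfrac12(t-1-\log t).$$
Our reference scale is $\mathcal G:=\mathcal G(C)=-\frac12\log\det C$, the multi-information of a Gaussian vector with correlation matrix $C$.

### Two mechanisms produce beyond-pairwise structure

**Non-Gaussian sources.** The *reach* of source $a$ is $b_a=\sum_iW_{ia}^2$. Put
$$\mathcal S=\sum_{a:\ \zeta_a\text{ non-Gaussian}}b_a^3 .$$
To measure the effect of these sources exactly, replace each threshold cell by a linear cell with the same input-output correlation:
$$T_i=\alpha_i\hat Y_i+\sqrt{1-\alpha_i^2}\,G_i,\qquad \hat Y_i=Y_i/\sqrt{\operatorname{Var}Y_i},\qquad \alpha_i=E\,s_i\hat Y_i .$$
Here and below, $G$ denotes fresh standard Gaussian noise. The negentropy $\operatorname{Neg}(X)$ is the divergence of the law of $X$ from the Gaussian with the same mean and covariance. Put $\mathcal N=\operatorname{Neg}(T)$.

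**Switching between rate profiles.** Let $\mathbb B$ be the box of vectors $u$ with $\mu_i+\sigma_iu_i\in[0,1]$ for all $i$. On this box define
$$\Phi(u)=\sum_i\phi_i(u_i),\qquad \phi_i(u_i)=D_{KL}\big(\mathrm{Bern}(\mu_i+\sigma_iu_i),\mathrm{Bern}(\mu_i)\big).$$
A random vector $v\in\mathbb B$ is *admissible* if $Ev=0$ and its covariance $V$ satisfies $V\preceq C$. Define
$$\mathcal F(v)=E\Phi(v)+\mathcal G(C-V),\qquad \mathcal R=\mathcal G-\min_{v\text{ admissible}}\mathcal F(v), \tag{2}$$
with $\mathcal F=\infty$ when $C-V$ is singular. The minimum exists by compactness, and $0\le\mathcal R\le\mathcal G$ because $\mathcal F(0)=\mathcal G$.

The quantity $\mathcal F(v)$ is the entropy cost of producing covariance $V$ by switching the firing rates, and the rest by Gaussian fluctuations. Thus $\mathcal R$ is the most entropy that switching can save. It depends only on $\mu$ and $C$.

### When do pairwise models succeed?

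Call $(\mu,C)$ *symmetric* if it is invariant under a group of permutations whose orbits each contain at least $N/M$ cells.

**Theorem 1.** *Consider circuits (1) satisfying (A1)–(A3), with $N$ arbitrary.*

*(a) Along any sequence of circuits with $c\to0$, we have $\Delta\to1$ if and only if*
$$\text{(I)}\quad\mathcal S/\mathcal G\to0\qquad\text{and}\qquad\text{(II)}\quad\mathcal R/\mathcal G\to0 .$$

*(b) For all sufficiently small $c$,*
$$1-\Delta\le K\big[c^{1/8}+(\mathcal S/\mathcal G)^{1/4}+(\mathcal R/\mathcal G)^{1/2}\big].$$

*(c) If $(\mu,C)$ is symmetric, then as $c\to0$,*
$$D_{KL}(P,\tilde P)=\mathcal N+\mathcal R+o(\mathcal G),\qquad \Delta=\frac{\mathcal G-\mathcal R}{\mathcal G+\mathcal N}+o(1).$$

The theorem combines separate estimates for the circuit and for its fit. Call $(\mu,C)$ *$\eta$-weak* if all $\mu_i$ lie in $[1/M,1-1/M]$, and $C\neq I$ is a correlation matrix with spectrum in $[1/M,M]$ and $\sum_{j\ne i}C_{ij}^2\le\eta$ for every $i$.

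**Theorem 2.** *Under (A1)–(A3) and for small $c$, the moments $(\mu,C)$ are $Kc$-weak, with $K$ in place of $M$. Moreover $\Xi/K\le\mathcal G\le K\Xi$ and*
$$|D_{ind}(P)-\mathcal G-\mathcal N|\le Kc^{1/4}\mathcal G,\qquad \mathcal N/\mathcal G\le K(\mathcal S/\mathcal G)^{1/4}.$$
*If $\mathcal N/\mathcal G\to0$, then $\mathcal S/\mathcal G\to0$.*

**Theorem 3.** *For small $\eta$, all $\eta$-weak moments are attained by some law on $\{0,1\}^N$, and*
$$-K\sqrt\eta\le1-\tilde D/\mathcal G\le K\big[\eta^{1/8}+(\mathcal R/\mathcal G)^{1/2}\big].$$
*If $\eta\to0$ and $\tilde D/\mathcal G\to1$, then $\mathcal R/\mathcal G\to0$. If $\eta\to0$ and the moments are symmetric, then $\tilde D=\mathcal G-\mathcal R+o(\mathcal G)$.*

These results give $\tilde D\le(1+o(1))\mathcal G$ and $D_{ind}(P)\ge(1-o(1))\mathcal G$. The two mechanisms therefore cannot offset each other: $\Delta\to1$ exactly when both $\tilde D/\mathcal G$ and $D_{ind}(P)/\mathcal G$ tend to one. This proves Theorem 1(a). Parts (b) and (c) follow by substitution.

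### In locally connected circuits, spike count variance decides the second condition

Define
$$\kappa(\mu)=\frac{2\mu(1-\mu)}{1-2\mu}\log\frac{1-\mu}{\mu},\qquad \Lambda_*(\mu)=\frac1{1-\kappa(\mu)},$$
with $\kappa(\frac12)=1$ and $\Lambda_*(\frac12)=\infty$. For example, $\Lambda_*(0.1)\approx1.98$ and $\Lambda_*(0.01)\approx1.10$. After normalization, $\Lambda_*$ is the susceptibility bound found in [9] for the all-to-all model.

**Proposition 4.** *We have $\mathcal R=0$ if and only if $\Phi(u)\ge\frac12u^T(I-C^{-1})u$ on $\mathbb B$. If $C$ has eigenvalues $\Lambda_k$ and $\Lambda_*=\min_i\Lambda_*(\mu_i)$, then*
$$\mathcal R\le\sum_{\Lambda_k>\Lambda_*}g(\Lambda_k/\Lambda_*).$$

For positively correlated cells on a lattice, this threshold is exact.

**Corollary 5.** *In Theorem 1(a), let the cells fill a discrete torus of fixed dimension $d$. Suppose that rates and correlations are translation invariant, with*
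$$0\le C_{ij}\le ML^{-d}e^{-|i-j|/L}\quad(i\ne j),\qquad L\to\infty .$$
*Suppose also that the rate $\mu$ and $\Lambda=\sum_jC_{ij}$ converge. Then (II) holds if and only if $\lim\Lambda\le\Lambda_*(\lim\mu)$.*

Here $\Lambda$ is the variance of the population spike count divided by its value for independent cells.

As an example, take an uncoupled ring of $N\ge2L$ identical cells. Let each run of $L$ adjacent cells receive its own source with weight $\sqrt\lambda/L$, where $\lambda$ is fixed and the sources have a common law. Then $\mathcal S\le N\lambda^3/L^3$, while $\mathcal G$ has order $N/L$. Condition (I) holds even for strongly bimodal sources, and the spike count variance alone decides success.

### Global inputs engage both mechanisms

**Corollary 6.** *Let one source $\zeta$ drive all cells with weight $\sqrt{\lambda/N}$, and let $J_{ij}=\gamma/N$ for $i\ne j$. Fix $\lambda>0$, $\gamma\in[0,1)$ and a common threshold $\Theta$. Put $\mu=\Pr(G>\Theta)$, $\alpha^2=e^{-\Theta^2}/(2\pi\mu(1-\mu))$, and*
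$$\Lambda=1-\alpha^2+\frac{\alpha^2(1+\lambda)}{(1-\gamma)^2},\qquad \beta=\frac{\alpha^2\lambda}{\alpha^2+(1-\alpha^2)(1-\gamma)^2}.$$
*Then*
$$\lim_{N\to\infty}D_{KL}(P,\tilde P)=\operatorname{Neg}\big(\sqrt\beta\,\zeta+G\big)+g\big(\max\{1,\Lambda/\Lambda_*(\mu)\}\big).$$

The first term is positive for every non-Gaussian source, including unimodal ones. The second does not depend on the source law. Unless $\mu=\frac12$, enough recurrent coupling makes it positive.

## Discussion

### Comparison with studies of small circuits

Theorem 1 assigns a role to each feature varied in [4]. Condition (I) asks whether a source is Gaussian and how large its reach is. The further details of its shape affect the size of a failure, through $\mathcal N$. Recurrent coupling enters the criterion only through the rates and correlations it produces.

In particular, the number of peaks does not decide success in our limit. This is compatible with the bimodal expansion in [4], where a jump of fixed size becomes rare. Our sources keep their shape while their weights shrink.

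### What does a good fit reveal about the circuit?

Within our model class, $\Delta\to1$ implies that the number of non-Gaussian sources above any fixed reach is $o(\mathcal G)$. It does not imply pairwise anatomy, since each source in the ring example contacts arbitrarily many cells. A poor fit need not indicate unusual inputs either: Gaussian sources produce one whenever (II) fails.

### Scope and open questions

The results are asymptotic in input strength, and we have not optimized the constants. They exclude unbounded collective gains, vanishing firing rates, discrete sources and the spike-triggered coupling also studied in [4]. We prove the criterion without symmetry, but the formula $\mathcal N+\mathcal R$ only with it. Whether that formula holds for all architectures remains open.

## Materials and Methods

### Notation and standard facts

We write $|X_i|$ for the Euclidean norm of row $i$ of a matrix, and $\operatorname{MI}$ for mutual information. We use the Pinsker, Efron–Stein, Azuma, Donsker–Varadhan, Gaussian Poincaré and Gaussian concentration inequalities in their usual forms [12]. We also use four facts.

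**(F1)** The function $\mathcal G(X)$ is convex, with gradient $\frac12(I-X^{-1})$. On matrices with spectrum in $[1/K,K]$, its Hessian is bounded in the Frobenius norm and $\mathcal G(X)$ is comparable to $\|X-I\|_F^2$.

**(F2)** Each $\phi_i$ is convex, with $\phi_i(0)=\phi_i'(0)=0$, $\phi_i''(0)=1$ and $\phi_i(u)\ge u^2/K$. Hence $\operatorname{tr}V\le KE\Phi(v)$. By the chain rule, a law with rates $\mu$ has $D_{ind}=\sum_iE\phi_i(E[s_i\mid s_{<i}])$.

**(F3)** For centered random vectors $y,y'$, the matrix $X=E\,yy'^T$ satisfies
$$\|X\|^2\le\|\operatorname{Cov}y\|\,\|\operatorname{Cov}y'\|,\qquad |X_i|^2\le Ey_i^2\,\|\operatorname{Cov}y'\|.$$

**(F4)** Let $\omega',\omega''$ be independent standard Gaussian vectors and $\omega=t\omega'+\sqrt{1-t^2}\,\omega''$. For Lipschitz functions $f_1,f_2$ [13],
$$\operatorname{Cov}(f_1(\omega'),f_2(\omega'))=\int_0^1E[\nabla f_1(\omega')\cdot\nabla f_2(\omega)]\,dt .$$

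### Constructing spike patterns with exactly prescribed moments

We generate cells one at a time with nearly linear conditional means, as in [14]. A fixed point argument then removes the error in the moments.

**Lemma 1.** *Fix $\delta\in(0,1)$. Let $(\mu,C)$ be $\eta$-weak, let $v/(1-\delta)$ be admissible, and suppose $E\Phi(v)\le\mathcal G$. Put $\bar V=\max_iV_{ii}$. If $\eta$ and $\bar V$ are small enough in terms of $\delta$ and $M$, then $(\mu,C)$ is attained and*
$$\tilde D\le\mathcal F(v)+K_\delta\sqrt{\mathcal G\,\big(\eta\mathcal G+\bar V\|V\|\operatorname{tr}V\big)} .$$

*Proof.* Constants here may depend on $\delta$. The matrix $C_1=C-V+\operatorname{diag}V$ is a correlation matrix with spectrum in $[\delta/M,M+1]$. Put
$$r_i=|(C_1-I)_i|^2,\qquad q=\max_i(r_i+V_{ii}),\qquad \Omega=\sum_ir_i(r_i+V_{ii}).$$
By (F3), $r_i\le2|(C-I)_i|^2+2\|V\|V_{ii}$. Therefore
$$q\le K(\eta+\bar V),\qquad \sum_ir_i\le K\mathcal G,\qquad \Omega\le K\big(\eta\mathcal G+\bar V\|V\|\operatorname{tr}V\big). \tag{3}$$

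*A trial law.* Let $\mathcal C$ be the compact convex set of correlation matrices $C'$ with $\|C'-C_1\|\le\delta/(2M)$ and $|(C'-C_1)_i|^2\le r_i$ for all $i$. For $C'\in\mathcal C$, write the Cholesky factorization as $C'=(D+R)(D+R)^T$, with $D$ diagonal and $R$ strictly lower triangular. Then $\|R\|\le K$. With $k=C'_{<i,i}$ we have
$$|R_i|^2=k^T(C'_{<i,<i})^{-1}k,\qquad D_{ii}R_{>i,i}=C'_{>i,i}-C'_{>i,<i}(C'_{<i,<i})^{-1}k .$$
It follows that
$$1-D_{ii}^2=|R_i|^2\le Kr_i,\qquad \sum_jR_{ji}^2\le Kr_i. \tag{4}$$

Take independent uniform variables $U_i$ on $[0,1]$, independent of $v$. With $\theta=\delta/(4M)$, define
$$s_i^0=\frac{\mathbf 1\{U_i<\mu_i\}-\mu_i}{\sigma_i},\qquad z=Rs^0,\qquad h_i=\theta\sin\frac{z_i}{\theta}-E\,\theta\sin\frac{z_i}{\theta}.$$
Since $\mathbb B\supset[-1/M,1/M]^N$, the vector $u=v+h$ lies in $(1-\delta/2)\mathbb B$. Set $x_i=\mathbf 1\{U_i<\mu_i+\sigma_iu_i\}$, let $Q$ be the law of $x$, and put $w=s-u$.

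Each $u_i$ depends only on $v$ and $U_{<i}$, so
$$E[w_i\mid v,(U_j)_{j\ne i}]=0. \tag{5}$$
Thus $Q$ has rates $\mu$, and the $w_i$ are orthogonal to each other and to $v$.

*Its entropy.* By (F2) and Jensen's inequality, $D_{ind}(Q)\le E\Phi(v+h)$. On $(1-\delta/2)\mathbb B$ we have $\phi_i''(t)\le1+K|t|$. The variable $h_i$ is centered and independent of $v$, with $Eh_i^2\le|R_i|^2$ and $E|h_i|^3\le Kr_i^{3/2}$. Taylor expansion about $v$ gives
$$D_{ind}(Q)\le E\Phi(v)+\tfrac12\|R\|_F^2+K\sum_ir_i\sqrt{r_i+V_{ii}}\le E\Phi(v)+\mathcal G(C')+K\sqrt{\mathcal G\Omega}. \tag{6}$$
The last step uses $\mathcal G(C')=-\frac12\sum_i\log(1-|R_i|^2)$.

*Its correlations.* Put $\rho=h-z$. Off the diagonal, $E\,ss^T=V+C'+\mathcal E$, where $\mathcal E$ is the off-diagonal part of $E_1+E_2+E_2^T$ and
$$E_1=E\,\rho h^T+E\,z\rho^T,\qquad E_2=E\,\rho w^T+R\,(E\,s^0w^T-D).$$
We have $\rho_i=\chi(z_i)-E\chi(z_i)$, where $\chi(0)=\chi'(0)=0$ and $|\chi''|\le K$. Hence $E\rho_i^2\le Kr_i^2$. For a fixed vector $f$, resampling $s_j^0$ changes $f\cdot\rho$ by at most
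$$K\Big|\sum_if_i\chi'(z_i)R_{ij}\Big|+K\sum_i|f_i|R_{ij}^2 .$$
By (4) and $\|R\|\le K$, the expected squares sum over $j$ to at most $Kq|f|^2$. The Efron–Stein inequality gives $\|\operatorname{Cov}\rho\|\le Kq$.

By (5), $E\,s^0w^T$ is diagonal. Its entries are $1+O(E|u_i|)$, because $s_i\ne s_i^0$ with probability $\sigma_iE|u_i|$. Equation (5) also gives
$$|E\rho_jw_i|=\big|E[(\chi(z_j)-\chi(z_j-R_{ji}s_i^0))w_i]\big|\le K|R_{ji}|\sqrt{r_j}.$$
Thus $|(E_2)_{ji}|\le K|R_{ji}|\sqrt{r_j+r_i+V_{ii}}$.

Use (F3) for $E_1$ and for $\|E_2\|$. Use the entrywise bound and (4) for the rows and columns of $E_2$. The result is
$$\|\mathcal E\|^2\le Kq,\qquad |\mathcal E_i|^2\le Kqr_i,\qquad \|\mathcal E\|_F^2\le K\Omega .$$

*Exact matching.* For small $q$, the continuous map $C'\mapsto C_1-\mathcal E$ therefore sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, at which $Q$ has correlation matrix exactly $C$.

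At this point (F1) gives $\mathcal G(C')\le\mathcal G(C_1)+K\sqrt{\mathcal G\Omega}$. Since $(C_1^{-1})_{ii}\ge1$, convexity also gives $\mathcal G(C_1)\le\mathcal G(C-V)$. Combine these with (3), (6) and $\tilde D\le D_{ind}(Q)$. ∎

### Extracting a rate profile from the pairwise model

For the reverse bound we condition on a weak Gaussian observation, following Eldan [10]. We then keep the Gaussian part of the remaining dependence, which a mean-field estimate discards.

**Lemma 2.** *Let $(\mu,C)$ be $\eta$-weak. Let $C_0$ be a symmetric matrix with spectrum in $[1/M',M']$ such that $|(C_0-I)_i|^2\le M'\eta$ for all $i$ and $\|C_0-I\|_F^2\le M'\mathcal G$. Put $A=I-C_0^{-1}$. If $\eta$ is small enough in terms of $M$ and $M'$, there is an admissible $v$ with $E\Phi(v)\le3\mathcal G$ and*
$$\tilde D\ge E\Phi(v)+\mathcal G(C_0)+\tfrac12\operatorname{tr}[A(C-V-C_0)]-K_{M'}\,\eta^{1/8}\mathcal G .$$

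*Proof.* Constants here may depend on $M'$. Let $s$ be drawn from $\tilde P$. Lemma 1 with $v=0$ gives $\tilde D\le2\mathcal G$.

Write $C_0^{-1}=(I-B)^T\operatorname{diag}(d_i^{-1})(I-B)$, where $B$ is strictly lower triangular with rows $(C_0)_{i,<i}((C_0)_{<i,<i})^{-1}$. Then
$$|B_i|^2\le K\eta,\qquad \|B\|_F^2\le K\mathcal G,\qquad |d_i-1|\le K\sqrt\eta .$$

Put $\varepsilon=\eta^{1/8}$. Let $\Pi$ project onto the eigenvectors of $B^TB$ with eigenvalue above $\varepsilon$. Its rank is at most $K\mathcal G/\varepsilon$. Define
$$O=\varepsilon\Pi s+G,\qquad v=E[s\mid O],\qquad y=s-v,\qquad \ell=By .$$
Then $v$ is admissible and $\operatorname{Cov}y=C-V$. The Gaussian channel bound gives $\operatorname{MI}(s;O)\le\frac12\varepsilon^2E|\Pi s|^2\le K\varepsilon\mathcal G$. By the chain rule,
$$\tilde D+\operatorname{MI}(s;O)=E\Phi(v)+\sum_i\operatorname{MI}(s_i;s_{<i}\mid O). \tag{7}$$
In particular, $E\Phi(v)\le3\mathcal G$.

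Since $y_i$ is bounded and $\operatorname{Var}(y_i\mid O)\le1+K|v_i|$,
$$\log E[e^{ty_i}\mid O]\le\tfrac12t^2+K|v_i|t^2+K\min(t^2,|t|^3).$$
The variable $\ell_i$ is a function of $s_{<i}$ and $O$. The Donsker–Varadhan inequality with $t=\ell_i$ therefore bounds the last sum in (7) below by
$$E\big[\ell\cdot y-\tfrac12|\ell|^2\big]-K\sum_iE\big[|v_i|\ell_i^2+\min(\ell_i^2,|\ell_i|^3)\big]. \tag{8}$$

To bound the error in (8), let $u_i=E[s_i\mid s_{<i}]$ and split $\ell=\ell'+\ell''$, where
$$\ell'=B\Pi y+B(I-\Pi)(s-u),\qquad \ell''=B(I-\Pi)(u-v).$$
By (F2), $E|u|^2+E|v|^2\le K\mathcal G$, so $E|\ell''|^2\le K\varepsilon\mathcal G$. Next, $\varepsilon\Pi y=E[G\mid O]-G$, and $s-u$ consists of bounded martingale differences. Gaussian moments and Azuma's inequality give $E\ell_i'^4\le K|B_i|^4/\varepsilon^4$. The error in (8) is thus at most
$$K\sum_iE\big[|v_i|\ell_i'^2+|\ell_i'|^3+\ell_i''^2\big]\le K\Big(\frac{\sqrt\eta}{\varepsilon^2}+\frac{\sqrt\eta}{\varepsilon^3}+\varepsilon\Big)\mathcal G\le K\varepsilon\mathcal G .$$

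With $m_i=E(y_i-\ell_i)^2$, the main term of (8) is $\frac12\operatorname{tr}(C-V)-\frac12\sum_im_i$. The quantity we want is
$$\mathcal G(C_0)+\tfrac12\operatorname{tr}[A(C-V-C_0)]=\tfrac12\operatorname{tr}(C-V)-\tfrac12\sum_i\Big(\frac{m_i}{d_i}+\log d_i\Big).$$
Now $m_i/d_i+\log d_i-m_i\ge(d_i^{-1}-1)(m_i-1)$, and
$$\sum_i|m_i-1|\le\operatorname{tr}V+2\|B\|_F\|C-V-I\|_F+M\|B\|_F^2\le K\mathcal G .$$
So the main term is at least the wanted quantity minus $K\sqrt\eta\,\mathcal G$. Substituting in (7) finishes the proof. ∎

### Proof of Theorem 3

For admissible $v$, let $v_p$ equal $v$ with probability $p$ and zero otherwise. Convexity gives
$$\mathcal F(v_p)\le(1-p)\mathcal G+p\mathcal F(v),\qquad \mathcal F((1-\delta)v)\le\mathcal F(v)+2\delta\mathcal G. \tag{9}$$

*The two bounds.* Lemma 1 with $v=0$ gives attainability and $\tilde D\le(1+K\sqrt\eta)\mathcal G$. Lemma 2 with $C_0=C$ gives an admissible $v$ such that
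$$\mathcal G-\tilde D\le\Upsilon+K\eta^{1/8}\mathcal G,\qquad \Upsilon:=\tfrac12\operatorname{tr}AV-E\Phi(v).$$
Since $\|V\|_F^2\le M\operatorname{tr}V\le K\mathcal G$, (F1) gives $\mathcal F(v_p)\le\mathcal G-p\Upsilon+Kp^2\mathcal G$ for $p\le\frac12$. Hence $\Upsilon\le\mathcal R/p+Kp\mathcal G$. Optimizing over $p$ gives $\Upsilon\le K\sqrt{\mathcal R\mathcal G}$.

*Necessity.* Suppose $\mathcal R\ge3\delta\mathcal G$ along a subsequence, and let $v$ minimize (2). By (9), $\mathcal F((1-\delta)v_p)\le(1-p\delta)\mathcal G$. The covariance of $(1-\delta)v_p$ has diagonal at most $p$, norm at most $pM$, and trace at most $Kp\mathcal G$. For small $p$, Lemma 1 gives
$$\tilde D/\mathcal G\le1-p\delta+K_\delta(\sqrt\eta+p^{3/2}).$$
If $p$ is fixed and small enough, this stays below one by a fixed amount as $\eta\to0$.

*Symmetric moments.* Applying a uniformly random symmetry to $v$ preserves admissibility and does not increase $\mathcal F$. If the law of $v$ is invariant and $E\Phi(v)\le\mathcal G$, then
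$$\bar V\le M\operatorname{tr}V/N\le K\mathcal G/N\le K\eta. \tag{10}$$
Apply Lemma 1 to $(1-\delta)v$, where $v$ is an invariant minimizer. With (9), this gives $\tilde D\le\mathcal G-\mathcal R+2\delta\mathcal G+o(\mathcal G)$.

For the other direction, put $\mathcal F_\delta(v)=E\Phi(v)+\mathcal G(C-(1-\delta)V)$. Then $\mathcal F_\delta(v)\ge\mathcal F(\sqrt{1-\delta}\,v)\ge\mathcal G-\mathcal R$. Symmetrizing again, we find an invariant $v_*$ that minimizes $\mathcal F_\delta$ over all admissible vectors.

By (10) and (F3), $C_0=C-(1-\delta)V_*$ satisfies the hypotheses of Lemma 2 with $M'=K/\delta$. Differentiating $\mathcal F_\delta$ along mixtures of $v_*$ with any admissible $v$ gives
$$E\Phi(v)-\tfrac{1-\delta}2\operatorname{tr}AV\ge E\Phi(v_*)-\tfrac{1-\delta}2\operatorname{tr}AV_* .$$
For the $v$ supplied by Lemma 2, it follows that
$$\tilde D\ge\mathcal F_\delta(v_*)-\tfrac\delta2\operatorname{tr}AV-o(\mathcal G).$$
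Since $A\preceq I$ and $E\Phi(v)\le3\mathcal G$, we have $\operatorname{tr}AV\le K\mathcal G$ with $K$ independent of $\delta$. Let $\eta\to0$ and then $\delta\to0$. ∎

### What the other cells reveal about one cell

We now turn to circuits. Put $\Psi=(I-J)^{-1}$, $H=\Psi W$, $n=\Psi\xi$ and $\Sigma=\Psi\Psi^T$, so that $Y=H\zeta+n$. The spectrum of $\Sigma$ lies in $[1/K,K]$. From $\Psi-I=J\Psi=\Psi J$ we obtain
$$\begin{gathered}|H_i|^2+|(\Sigma-I)_i|^2+E(Y_i-\xi_i)^2\le Kc_i,\\ \|HH^T\|_F^2+\|\Sigma-I\|_F^2+\sum_ic_i^2\le K\Xi.\end{gathered} \tag{11}$$
For small $c$, therefore, $\mu_i$ and $\alpha_i$ are close to their values for an isolated cell. Both lie in $[1/K,1-1/K]$.

The spectrum of $C$ also lies in $[1/K,K]$. To see this, split off independent noise and write $Y=Y^\circ+\sqrt{\lambda_{\min}(\Sigma)}\,G$. The cells are independent given $Y^\circ$, so
$$C=\operatorname{Cov}E[s\mid Y^\circ]+\operatorname{diag}\big(E\operatorname{Var}(s_i\mid Y^\circ)\big).$$
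The diagonal term has entries in $[1/K,1]$. The first term has norm at most $K$ by the Poincaré inequality, because $E[s\mid Y^\circ]$ is a $K$-Lipschitz function of a standard Gaussian vector.

**Lemma 3.** *For small $c$, there are numbers $q_i\le Kc$ with $\sum_iq_i\le K\Xi$ and the following property. Let $O$ be a function of $Y_{-i}=(Y_j)_{j\ne i}$ and independent noise. Let $p$ be the density of $Y_i$, and put $\ell(y,O)=p(y\mid O)/p(y)-1$. Then for some function $m=m(O)$,*
$$Em^2\le Kq_i,\qquad \|\ell-my\|_2^2\le K\sqrt c\,q_i,\qquad \|\ell\|_6^6\le Kcq_i .$$
*The norms are taken with $y\sim p$ independent of $O$.*

*Proof.* Write $Y_i=Z+\varsigma G$, where $Z=H_i\cdot\zeta+E[n_i\mid n_{-i}]$ and $G$ is independent of $(\zeta,n_{-i})$. Here $\varsigma^{-2}=(\Sigma^{-1})_{ii}=1+O(c)$.

Represent the sources as $\zeta_a=\tau_a(\omega_a)$, with $\omega$ standard Gaussian and $\tau_a$ Lipschitz. By (11), $Z$ is a centered $K\sqrt{c_i}$-Lipschitz function of $(\omega,\xi)$. It is therefore sub-Gaussian on the scale $K\sqrt{c_i}$.

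Apply (F4) to the Gaussian vector $(\omega,\xi)$, and let $Z'$ be $Z$ evaluated at $(\omega',\xi')$. For smooth Lipschitz $f$ and smooth compactly supported $\psi$,
$$\operatorname{Cov}(f(Z),\psi(Y_{-i}))=\int_0^1E\Big[f'(Z')\sum_{j\ne i}\Gamma_{ij}\,\partial_j\psi(Y_{-i})\Big]dt,$$
where $\Gamma=HDH^T+\Sigma$ and $D=\operatorname{diag}(\tau_a'(\omega_a')\tau_a'(\omega_a))$.

Put $\gamma_i=\sum_{j\ne i}\Gamma_{ij}^2$. Since $D$ is bounded and
$$\|HDH^T\|_F^2=\sum_{a,b}D_{aa}D_{bb}(H^TH)_{ab}^2,$$
(11) gives the pointwise bounds $\gamma_i\le Kc_i$ and $\sum_i\gamma_i\le K\Xi$.

Given $\omega'$, $\omega''$ and $\xi'$, the vector $Y_{-i}$ is Gaussian with covariance at least $(1-t^2)I/K$. Gaussian integration by parts and Cauchy–Schwarz bound the integrand above by
$$K(1-t^2)^{-1/2}\,\|\psi\|_2\,E[f'(Z')^2\gamma_i]^{1/2}.$$
From now on let $t$ be random, with density proportional to $(1-t^2)^{-1/2}$ on $[0,1]$. Taking the supremum over $\psi$ yields
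$$\operatorname{Var}E[f(Z)\mid O]\le\operatorname{Var}E[f(Z)\mid Y_{-i}]\le KE[f'(Z')^2\gamma_i]. \tag{12}$$
Set $q_i=E\gamma_i+c_i^2$ and $m=E[Z\mid O]/\varsigma^2$. The choice $f(z)=z$ gives the first claim.

Let $\varphi$ be the density of $\varsigma G$, and put $k_y(z)=\varphi(y-z)/p(y)$. Then $\ell=E[k_y(Z)\mid O]-Ek_y(Z)$. Jensen's inequality gives $p(y)\ge e^{-Kc_i}\varphi(y)$. Expanding the square therefore gives
$$\int p\,\Big|k_y'(0)-\frac y{\varsigma^2}\Big|^2dy=\varsigma^{-4}\Big(\int\frac{y^2\varphi^2}{p}\,dy-2\varsigma^2+EY_i^2\Big)\le Kc_i .$$
Combining this with the same lower bound on $p$, Gaussian integration gives
$$\int p\,\Big|k_y'(z)-\frac y{\varsigma^2}\Big|^2dy\le K(z^2+c_i)e^{Kz^2},\qquad \int p\,|k_y(z)-k_y(0)|^6dy\le Kz^6e^{Kz^2}.$$

The second inequality gives $\|\ell\|_6^6\le Kc_i^3\le Kcq_i$. Finally, apply (12) to $f(z)=k_y(z)-yz/\varsigma^2$ and integrate over $y$:
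$$\|\ell-my\|_2^2\le Kc_i(E\gamma_i^2)^{1/2}\le K\sqrt c\;c_i(E\gamma_i)^{1/2}\le K\sqrt c\,q_i .\qquad∎$$

### Negentropy and the reach of a source

**Lemma 4.** *Let $X=U\zeta+n_0$ have identity covariance, where $n_0$ is an independent centered Gaussian vector with covariance at least $I/K$. Put $\beta_a=(U^TU)_{aa}$ and $\nu_a=\sum_b(U^TU)_{ab}^2$. For each $b>0$ there is $\epsilon_b>0$, independent of the dimensions and of $U$, such that*
$$\epsilon_b\,\#\{a\text{ non-Gaussian}:\beta_a\ge b\}\le\operatorname{Neg}(X)\le K\sum_{a\text{ non-Gaussian}}\beta_a\nu_a .$$

*Proof.* A Stein kernel of a centered vector $X_0$ is a matrix function $\mathsf k$ such that $E[X_0f(X_0)]=E[\mathsf k(X_0)\nabla f(X_0)]$ for test functions $f$. By Ledoux, Nourdin and Peccati [15, Corollary 2.7], if $\operatorname{Cov}X_0=I$ and $0<\lambda<1$, then
$$\operatorname{Neg}\big(\sqrt{1-\lambda}\,X_0+\sqrt\lambda\,G\big)\le\frac{(1-\lambda)^2}\lambda\,E\|\mathsf k(X_0)-I\|_F^2 .$$
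Write $X$ in this form, with a constant $\lambda$ small enough that the Gaussian part of $X_0$ has covariance at least $\lambda I$.

By (F4), each source has a bounded Stein kernel $\mathsf k_a$ of mean one. For a Gaussian source, $\mathsf k_a=1$. Put $d_a=E[\mathsf k_a(\zeta_a)\mid X_0]-1$. Then $I+(1-\lambda)^{-1}U\operatorname{diag}(d)U^T$ is a Stein kernel of $X_0$, so
$$\operatorname{Neg}(X)\le KE\sum_{a,b}d_ad_b(U^TU)_{ab}^2\le K\sum_a\nu_aEd_a^2 .$$
Pinsker's inequality and the Gaussian channel bound give
$$Ed_a^2\le K\operatorname{MI}(\zeta_a;X_0)\le K\operatorname{MI}(\zeta_a;X_0\mid\zeta_{-a})\le K\beta_a .$$
This proves the upper bound.

For the lower bound, suppose that $r\ge1$ non-Gaussian sources have $\beta_a\ge b$. For each, let $f_a$ be the unit vector along column $a$ of $U$. Then $f_a\cdot X$ has variance one and equals $\sqrt{\beta_a}\,\zeta_a$ plus an independent variable.

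Such laws stay at bounded-Lipschitz distance greater than some $\epsilon=\epsilon(b)>0$ from the standard Gaussian. Otherwise, by tightness, a Gaussian would have a non-Gaussian independent summand. Cramér's decomposition theorem [16] excludes this.

Choose 1-Lipschitz functions $\chi_a$ with $E\chi_a(f_a\cdot X)-E\chi_a(G)\ge\epsilon$. Since $\|U\|\le1$, the function $y\mapsto\sum_a\chi_a(f_a\cdot y)$ has squared Lipschitz constant at most $r/b$. Gaussian concentration and the Donsker–Varadhan inequality give
$$\operatorname{Neg}(X)\ge\frac{(r\epsilon)^2}{2r/b}=\tfrac12b\epsilon^2r .\qquad∎$$

### Proof of Theorem 2

*Correlations.* Let $\hat C=\operatorname{Cov}T$, a correlation matrix with spectrum in $[1/K,K]$. The residual $e_i=s_i-\alpha_i\hat Y_i$ is a centered function of $Y_i$ that is orthogonal to $Y_i$. Lemma 3 with $O=Y_{-i}$ shows that every function $\psi(Y_{-i})$ satisfies
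$$(E\,s_i\psi)^2\le Kq_iE\psi^2,\qquad (E\,e_i\psi)^2\le K\sqrt c\,q_iE\psi^2 .$$
Take $\psi$ to be a linear combination of the $s_j$, or of the $\hat Y_j$, with $j\ne i$. The first bound gives $\sum_{j\ne i}C_{ij}^2\le Kc$, so the moments are $Kc$-weak.

For $i\ne j$ we have $C_{ij}-\hat C_{ij}=E\,e_is_j+\alpha_iE\,\hat Y_ie_j$. The second bound therefore gives
$$\|C-\hat C\|_F^2\le K\sqrt c\,\Xi. \tag{13}$$
By (A3) and (11), $\|\hat C-I\|_F^2$ is comparable to $\Xi$. By (F1), so is $\mathcal G$, and $|\mathcal G(\hat C)-\mathcal G|\le Kc^{1/4}\mathcal G$.

*Replacing cells.* We replace each $s_i$ by $T_i$ in turn. This is Lindeberg's method, applied to information quantities in [17]. Let $O$ collect the current outputs of the other cells. Replacing cell $i$ changes the multi-information by $\operatorname{MI}(T_i;O)-\operatorname{MI}(s_i;O)$.

Let $X$ be either $s_i$ or $T_i$. The density of $(X,O)$ relative to the product of its marginals is $1+\bar\ell$, where $\bar\ell$ averages $\ell(\cdot,O)$ over the law of $Y_i$ given $X$. For $t\ge-1$,
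$$\big|(1+t)\log(1+t)-t-\tfrac12t^2\big|\le|t|^3\le c^{1/4}t^2+c^{-3/4}t^6 .$$
Averaging contracts the norms in Lemma 3, so
$$\operatorname{MI}(X;O)=\tfrac12Em^2\cdot\operatorname{Var}E[Y_i\mid X]+O(c^{1/4}q_i).$$

For $X=s_i$, the variance factor equals $\alpha_i^2\operatorname{Var}Y_i$. For $X=T_i$, linear prediction shows that it is at least this large. Revealing $Z$ as well shows that it is at most $\operatorname{Var}Y_i-\varsigma^2(1-\alpha_i^2)$. The two factors thus differ by $O(c)$. Summing over $i$ gives
$$|D_{ind}(P)-D_{ind}(T)|\le Kc^{1/4}\mathcal G .$$

Comparing $T$ with its Gaussian fit gives the identity
$$D_{ind}(T)=\mathcal G(\hat C)+\mathcal N-\sum_i\operatorname{Neg}(T_i).$$
Lemma 4 applied to $T_i$ gives $\operatorname{Neg}(T_i)\le Kc\,c_i^2$. By (11), these terms sum to at most $Kc\,\Xi$. This proves the estimate for $D_{ind}(P)$.

*Sources.* Apply Lemma 4 to $\hat C^{-1/2}T$. Here $U$ is $W$ multiplied on the left by a matrix that is bounded and has a bounded inverse. Hence $\beta_a$ is comparable to $b_a$, while $\nu_a\le1$ and $\sum_a\nu_a\le K\Xi$.

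Let $r(b)$ count the non-Gaussian sources with $b_a\ge b$. For every $b>0$,
$$\mathcal N\le Kb\,\Xi+Kr(b)\le Kb\,\Xi+K\mathcal S/b^3 .$$
Optimizing over $b$ gives the stated bound on $\mathcal N$. Conversely, $\sum_ab_a^2\le\Xi$ and $b_a\le M^2$, so
$$\mathcal S\le b\,\Xi+M^6r(b)\le b\,\Xi+K_b\,\mathcal N .$$
Since $b$ is arbitrary, $\mathcal N/\mathcal G\to0$ implies $\mathcal S/\mathcal G\to0$. ∎

### Evaluating the switching term

The Kearns–Saul inequality [18], after a Legendre transform, states that $\phi_i(u)\ge\frac12\kappa(\mu_i)u^2$. Equality holds at $u_*=(1-2\mu_i)/\sigma_i$, where the firing rate is $1-\mu_i$.

*Proof of Proposition 4.* Put $A=I-C^{-1}$. Convexity gives $\mathcal F(v)\ge\mathcal G+E[\Phi(v)-\frac12v^TAv]$, so the stated inequality implies $\mathcal R=0$. If it fails at $u$, let $v=u$ with probability $p$ and $v=-pu/(1-p)$ otherwise. For small $p$ this is admissible, and
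$$\mathcal F(v)=\mathcal G+p\big[\Phi(u)-\tfrac12u^TAu\big]+O(p^2)<\mathcal G .$$

Next, obtain $C_0$ from $C$ by capping its eigenvalues at $\Lambda_*$, and put $A_0=I-C_0^{-1}$. Then $A_0\preceq\min_i\kappa(\mu_i)\,I$, so $E\Phi(v)\ge\frac12\operatorname{tr}A_0V$. Convexity at $C_0$ now gives
$$\mathcal F(v)\ge\mathcal G(C_0)+\tfrac12\operatorname{tr}[A_0(C-C_0)]=\mathcal G-\sum_{\Lambda_k>\Lambda_*}g(\Lambda_k/\Lambda_*).\qquad∎$$

*Proof of Corollary 5.* Constants here may depend on $d$. Since $C$ is nonnegative with constant row sums, $\Lambda$ is its largest eigenvalue. At most $K\mathcal G$ eigenvalues exceed $\Lambda_*$, because $\Lambda_*\ge1+1/K$. If $\lim\Lambda\le\Lambda_*(\lim\mu)$, Proposition 4 therefore gives (II).

Suppose instead that $\lim\Lambda>\Lambda_*(\lim\mu)$. Then $u_*$ stays away from zero and $N\to\infty$. Fix a large integer $k$. Cut the torus into boxes with sides between $kL$ and $3kL$, or use the whole torus if its side is at most $3kL$. Since $\mathcal G\le KN/L^d$, the number $r$ of boxes is at least $\mathcal G/K_k$.

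For a box $B$, put $f_B=\mathbf 1_B/\sqrt{|B|}$. The decay of correlations gives $f_B^TCf_B\ge\Lambda-K/k$. Also $C^{-1}\preceq\Lambda^{-1}I+K(\Lambda I-C)$. For large $k$, some fixed $\epsilon>0$, and all late terms of the sequence,
$$f_B^T(I-C^{-1})f_B\ge1-\Lambda^{-1}-K/k\ge\kappa(\mu)+\epsilon .$$

Let $v$ be constant on each box, independently across boxes. On $B$ it equals $u_*$ with probability $p_B=t/(|B|u_*^2)$, and $-p_Bu_*/(1-p_B)$ otherwise. Then
$$V=\sum_B\frac t{1-p_B}f_Bf_B^T,\qquad E\Phi(v)=r\big(\tfrac12\kappa t+o(1)\big). \tag{14}$$
For small fixed $t$, this $v$ is admissible, and (F1) gives $\mathcal R\ge r(\frac12\epsilon t-Kt^2-o(1))$. So (II) fails. ∎

*Proof of Corollary 6.* Assumptions (A1)–(A3) hold with $c=O(1/N)$ and bounded $\Xi$, and the moments are symmetric. Along the constant unit vector, $Y$ has limiting variance $(1+\lambda)/(1-\gamma)^2$. By (13), the corresponding eigenvalue of $C$ tends to $\Lambda$. The others are $1+O(1/N)$, so $\mathcal G\to g(\Lambda)$.

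The component of $T$ orthogonal to the constant vector is Gaussian and independent of the component along it. In the latter, $\zeta$ has limiting coefficient $\alpha\sqrt\lambda/(1-\gamma)$ and the Gaussian noise has limiting variance $1-\alpha^2+\alpha^2/(1-\gamma)^2$. Hence $\mathcal N\to\operatorname{Neg}(\sqrt\beta\,\zeta+G)$.

Proposition 4 gives $\limsup\mathcal R\le g(\max\{1,\Lambda/\Lambda_*\})$. If $\Lambda>\Lambda_*$, use (14) with a single box and $t=\Lambda-\Lambda_*$. Then
$$\mathcal F(v)\to\tfrac12\kappa t+g(\Lambda_*)=g(\Lambda)-g(\Lambda/\Lambda_*),$$
so the bound is attained in the limit. Theorem 1(c) completes the proof. ∎

## References

1. Schneidman E, Berry MJ, Segev R, Bialek W (2006) Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature* 440: 1007.
2. Shlens J, et al. (2006) The structure of multi-neuron firing patterns in primate retina. *J Neurosci* 26: 8254.
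3. Ohiorhenuan IE, et al. (2010) Sparse coding and high-order correlations in fine-scale cortical networks. *Nature* 466: 617.
4. Barreiro AK, Gjorgjieva J, Rieke F, Shea-Brown E. When do microcircuits produce beyond-pairwise correlations? arXiv:1011.2797.
5. Roudi Y, Nirenberg S, Latham PE (2009) Pairwise maximum entropy models for studying large biological systems. *PLoS Comput Biol* 5: e1000380.
6. Amari S, Nakahara H, Wu S, Sakai Y (2003) Synchronous firing and higher-order interactions in neuron pool. *Neural Comput* 15: 127.
7. Macke JH, Opper M, Bethge M (2011) Common input explains higher-order correlations and entropy in a simple model of neural population activity. *Phys Rev Lett* 106: 208102; arXiv:1009.2855.
8. Sessak V, Monasson R (2009) Small-correlation expansions for the inverse Ising problem. *J Phys A* 42: 055001.
9. Di Carlo L, Mignacco F, Lynn CW, Bialek W (2025) Neural subspaces, minimax entropy, and mean-field theory for networks of neurons. arXiv:2508.02633. See also arXiv:2504.15197.
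10. Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
11. Bhowal S, Mukherjee S (2026) Higher-order fluctuations of the log-partition function for Ising models on inhomogeneous random graphs. arXiv:2610.01298.
12. Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities*. Oxford University Press.
13. Bobkov SG, Götze F, Houdré C (2001) On Gaussian and Bernoulli covariance representations. *Bernoulli* 7: 439.
14. Qaqish BF (2003) A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika* 90: 455.
15. Ledoux M, Nourdin I, Peccati G (2015) Stein's method, logarithmic Sobolev and transport inequalities. *Geom Funct Anal* 25: 256; arXiv:1403.5855.
16. Cramér H (1936) Über eine Eigenschaft der normalen Verteilungsfunktion. *Math Z* 41: 405.
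17. Korada SB, Montanari A (2011) Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans Inf Theory* 57: 2440.
18. Kearns M, Saul L (1998) Large deviation methods for approximate probabilistic inference. *Proc UAI*. For a complete proof, see Berend D, Kontorovich A (2013) On the concentration of the missing mass. *Electron Commun Probab* 18(3).
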